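\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}_+}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{A Short Proof of the Look-Ahead Rule for\\
Relay Placement on a Random Lattice Path\\
with Non-Decreasing Cost Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A person who builds a wireless network while walking along an unknown
route must place each relay before seeing the rest of the route. Sinha
et al.\ modelled the route as a North--East random lattice path of
geometric length, and proved that the optimal placement set equals the
one-step-look-ahead set. We give a short proof of this theorem,
assuming only that the hop cost is positive and that its two lattice
increments are non-decreasing in both coordinates. First, we note that
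the optimal cost-to-go, less the cost of the current hop, is an infimum
of non-decreasing functions. Next, we read off each of the two
inclusions, in one line, from the Bellman equation at a single state.
No induction, finite horizon approximation or martingale argument is
involved. When the increments also grow without bound along the axes,
we recover the finite termination of the fixed point algorithm of
Sinha et al.
\end{abstract}

\section{Introduction}
Rescue workers entering a building have no time to survey it before
setting up a radio link to the outside. They have to drop relays as
they advance, and to balance the price of a relay against the cost of a
long hop. Sinha, Chattopadhyay, Naveen, Coupechoux and Kumar
\cite{sinha} studied this trade-off on a random lattice path, as a total
cost Markov decision process (MDP). Their main result
\cite[Theorem~3]{sinha} is that, under convexity conditions on the hop
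cost, it is enough to compare placing a relay now with placing it one
step later. This is the one-step-look-ahead (OSLA) rule. The purpose of
the present paper is to give a simpler proof of that result.

\subsection{Related Work}
The proof in \cite{sinha} has three stages. An induction over finite
horizon problems, followed by a limit, shows that a certain function
$H$ is monotone (Lemma~7 there). With a growth condition on the cost,
this gives a finite boundary for the optimal placement set (Theorem~1).
Three further lemmas (Lemmas~8--10) and a backward induction along a
lattice row then identify this boundary with the OSLA boundary. A
journal version appeared as \cite{journal}; our comparisons and
numbering refer only to \cite{sinha}.

The theorem is also related to the monotone case of optimal stopping,
introduced by Chow and Robbins \cite{chow}, in which the process cannot
leave the OSLA set once it has entered it. Textbook treatments
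\cite{bertsekas,ferguson} solve truncated problems and pass to the
limit. For discounted problems one can use instead a contraction
estimate over the whole OSLA set. Christensen and Irle \cite{ci} give a
short treatment by the Doob decomposition, with two conditions to be
verified for the infinite horizon, and the recent account of Ano
\cite{ano} uses the Snell envelope and optional sampling. Threshold
policies for a related restart model are obtained in \cite{apz} by
value iteration. The monotone case theorems cover more stopping problems
than our argument does. We use the additional order structure of the
relay problem in order to do without them.

\subsection{Outline and Our Contributions}
Section~\ref{model} describes the model and our two assumptions:
(\textbf{A1}), a positive cost with non-decreasing increments, and
(\textbf{A2}), unbounded increments along the axes.
\begin{itemize}
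\item Under (\textbf{A1}), we obtain the monotonicity of $H$ directly
  from its definition, by running the same policy from different
  starting points (Section~\ref{mdp}).
\item We show that this monotonicity settles the main theorem state by
  state (Section~\ref{stopping}). The second and third stages of
  \cite{sinha} are replaced by two inequalities, and the growth
  condition is not needed. The threshold structure becomes a corollary.
\item Under (\textbf{A1}) and (\textbf{A2}), we deduce that the
  algorithm of \cite{sinha} terminates with the optimal set
  (Section~\ref{algorithm}). This is not used for the main theorem.
\end{itemize}
The function $H$ and the statement that it is monotone are due to
\cite{sinha}. Comparing starting points under a common policy is a
standard coupling device, and the easier of the two inclusions is
standard as well. What we contribute is the short route from these
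ingredients to the theorem. We use no result of \cite{sinha}. The whole
proof of the main theorem is in Sections~\ref{mdp} and~\ref{stopping};
supplementary proofs are in the Appendix.

\section{System Model}\label{model}
Throughout, $0<p<1$, $0\le q\le1$ and $\lambda\ge0$. We write $x=(m,n)$
for a point of $\Z^2$, $0$ for the origin, $e_1=(1,0)$ and $e_2=(0,1)$.
A function on $\Z^2$ is called \emph{non-decreasing} if it is so in each
coordinate.

\subsection{Random Path}
The path starts at a control centre at the origin. Its steps are
independent, and equal $e_1$ (East) with probability $q$ and $e_2$
(North) with probability $1-q$. Independently of the directions, each
step is the last with probability $p$. The number of steps $L$
therefore has mean $1/p$. We denote the average over one step by
\[
Tf(x)=qf(x+e_1)+(1-q)f(x+e_2).
\]

\subsection{Cost Definition}
A hop with displacement $x$ costs $d(x)$. Put
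$\Delta_i(x)=d(x+e_i)-d(x)$ for $i=1,2$, and
\[
\Delta_q=q\Delta_1+(1-q)\Delta_2=Td-d.
\]
We use the following assumptions.

\smallskip\noindent
(\textbf{A1}) The function $d$ is positive, and $\Delta_1$ and
$\Delta_2$ are non-decreasing.

\smallskip\noindent
(\textbf{A2}) $\Delta_1(k,0)\to\infty$ and $\Delta_2(0,k)\to\infty$ as
$k\to\infty$.

\smallskip\noindent
Both follow from conditions (C1)--(C4) of \cite{sinha}, and both hold
for the power cost $P_m+\gamma\|x\|^\eta$ with $P_m,\gamma>0$ and
$\eta\ge2$; see Appendix~\ref{app-cost}.

\subsection{Deployment Policies and Problem Formulation}
Before each step, the deployment person may place a relay, at price
$\lambda$. After the last step, a source must be placed. The objective
is to minimize
\[
\E_\pi C+\lambda\E_\pi N
\]
over policies $\pi\in\Pi$, where $C$ is the sum of the hop costs and $N$
is the number of relays. A policy may use the steps observed so far, the
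earlier actions, and independent randomization.

\section{MDP Formulation and Solution}\label{mdp}
\subsection{States and Cost-to-Go}
While the path continues, the state is the displacement $x$ from the
previous node. Given the initial state, the steps and actions determine
all later states. Hence the same set $\Pi$, whose rules refer only to
steps and actions, describes all policies from every initial state.

Let $J(x)$ be the infimum over $\Pi$ of the expected cost from state
$x$, including the full cost of the hop in progress. Placing a relay at
every opportunity shows that
\begin{equation}\label{finite}
0\le J(x)\le d(x)+\frac{\lambda+Td(0)}{p}<\infty .
\end{equation}

We use two basic facts about total cost MDPs with countably many
states, finitely many actions and nonnegative costs \cite{bertsekas}:
the optimal cost satisfies the Bellman equation, and a stationary policy
attaining the minimum in that equation is optimal. The proof of
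Theorem~\ref{main} needs only the first.

\subsection{Optimal Placement Set $\cP_\lambda$}
The Bellman equation is $J=\min\{c_p,c_{np}\}$, where the costs of not
placing and of placing are
\begin{align*}
c_{np}(x)&=p\,Td(x)+(1-p)\,TJ(x),\\
c_p(x)&=\lambda+d(x)+c_{np}(0).
\end{align*}
As in \cite{sinha}, ties are resolved in favour of placing, so the
optimal placement set is
\[
\cP_\lambda=\{x\in\Z^2: c_p(x)\le c_{np}(x)\}.
\]
Since $c_p(0)>c_{np}(0)$, we have $0\notin\cP_\lambda$ and
$J(0)=c_{np}(0)$. Define
\[
K=\lambda+J(0),\qquad H=J-d .
\]
Then $c_p-d=K$ and $c_{np}-d=\Delta_q+(1-p)TH$. Therefore
\begin{equation}\label{bellman}
H(x)=\min\{K,\ \Delta_q(x)+(1-p)\,TH(x)\},
\end{equation}
and $x\in\cP_\lambda$ exactly when $H(x)=K$.

\begin{lemma}\label{mono}
Under (\textbf{A1}), $H$ is non-decreasing. In particular, $TH\ge H$.
\end{lemma}
\begin{IEEEproof}
Fix $\pi\in\Pi$. Let $Y$ be the displacement walked until the first node
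(relay or source) is placed. Let $W\ge0$ be the sum of all relay prices
and of the costs of all hops beyond that node. The law of $(Y,W)$ does
not depend on the initial state $x$, and the total cost is $d(x+Y)+W$.
Thus
\[
H(x)=\inf_{\pi\in\Pi}\E_\pi\big[d(x+Y)-d(x)+W\big],
\]
where each expectation lies in $[-d(x),\infty]$. For $Y=(a,b)$, the
difference $d(x+Y)-d(x)$ equals
\[
\sum_{i=0}^{a-1}\Delta_1\big(x+(i,0)\big)
+\sum_{j=0}^{b-1}\Delta_2\big(x+(a,j)\big),
\]
which is non-decreasing in $x$. Expectations and infima preserve this
property.
\end{IEEEproof}

\section{Optimal Stopping Formulation}\label{stopping}
\subsection{One-Step-Look-Ahead Set $\overline{\cP}_\lambda$}
Placing a relay at $x$ costs $d(x)+K$. Walking one more step, and then
placing a relay unless the path has ended, costs $Td(x)+(1-p)K$. The
OSLA rule places when the first cost is at most the second, that is, on
\[
\overline{\cP}_\lambda=\{x\in\Z^2:\Delta_q(x)\ge pK\}.
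\]
This is the set in \cite[(11)]{sinha}, and the following is
\cite[Theorem~3]{sinha}.

\begin{theorem}\label{main}
Under (\textbf{A1}), $\cP_\lambda=\overline{\cP}_\lambda$.
\end{theorem}
\begin{IEEEproof}
Let $x\in\cP_\lambda$. Since $H\le K$ everywhere, (\ref{bellman}) gives
\[
K\le\Delta_q(x)+(1-p)\,TH(x)\le\Delta_q(x)+(1-p)K,
\]
so $\Delta_q(x)\ge pK$.

Let $x\notin\cP_\lambda$. Then $H(x)<K$, and (\ref{bellman}) and
Lemma~\ref{mono} give
\[
H(x)=\Delta_q(x)+(1-p)\,TH(x)\ge\Delta_q(x)+(1-p)H(x),
\]
so $\Delta_q(x)\le pH(x)<pK$.
\end{IEEEproof}

\subsection{Placement Boundary}
The threshold structure \cite[Theorems~1 and~2]{sinha} now follows at
once. With $\min\emptyset=\infty$, let
\begin{align*}
m^*(n)&=\min\{m\in\Z:\Delta_q(m,n)\ge pK\},\\
n^*(m)&=\min\{n\in\Z:\Delta_q(m,n)\ge pK\}.
\end{align*}

\begin{corollary}\label{boundary}
Under (\textbf{A1}),
\[
\cP_\lambda=\{(m,n):m\ge m^*(n)\}=\{(m,n):n\ge n^*(m)\}.
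\]
If (\textbf{A2}) also holds, then $m^*$ is finite-valued when $q>0$, and
$n^*$ is finite-valued when $q<1$.
\end{corollary}
\begin{IEEEproof}
The first claim follows from Theorem~\ref{main}, since $\Delta_q$ is
non-decreasing. The second follows from (\textbf{A2}) and the bound
\begin{equation}\label{growth}
\Delta_q(m,n)\ge q\Delta_1(m,0)+(1-q)\Delta_2(0,n),
\end{equation}
which holds by (\textbf{A1}).
\end{IEEEproof}

\emph{Remark:} The conditions on $q$ are not stated in
\cite[Theorem~1]{sinha}, but they are needed for the quadratic cost used
in its numerical work. For $q=1$ and $d(x)=P_m+\gamma\|x\|^2$, the
function $\Delta_q(m,n)=\gamma(2m+1)$ does not depend on $n$. Since
$0\notin\cP_\lambda$, we get $n^*(0)=\infty$. Theorem~\ref{main} itself
holds for every $q\in[0,1]$.

\section{OSLA Based Fixed Point Iteration}\label{algorithm}
To apply the rule one has to compute $g^*=J(0)$. For $h\ge0$, let
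\[
\cP(h)=\{x\in\Z^2:\Delta_q(x)\ge p(\lambda+h)\},
\]
and let $g(h)$ be the expected cost, from the origin, of the policy that
places exactly on $\cP(h)$. Then $g(h)\ge g^*$ for all $h$. By
Theorem~\ref{main}, $\cP(g^*)=\cP_\lambda$, and so $g(g^*)=g^*$.

The algorithm of \cite{sinha} starts from $h^{(0)}=0$, sets
$h^{(k+1)}=g(h^{(k)})$, and stops at a fixed point $h$, returning $h$
and $\cP(h)$. It is a form of Dinkelbach's method for minimizing a
ratio \cite{dinkelbach}; see \cite{aven} for this approach to
replacement problems.

The path visits $(m,n)$ and continues from it with probability
\[
r(m,n)=\binom{m+n}{m}q^m(1-q)^n(1-p)^{m+n},
\]
where $0^0=1$. Put $D(h)=\{x\notin\cP(h):r(x)>0\}$. The identity below
is \cite[Lemma~11]{sinha}.

\begin{lemma}\label{renewal}
Under (\textbf{A1}) and (\textbf{A2}), the set $D(h)$ and the cost
$g(h)$ are finite. If $0\notin\cP(h)$, then
\begin{equation}\label{identity}
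\sum_{x\in D(h)}r(x)\big[p(\lambda+g(h))-\Delta_q(x)\big]=\lambda+d(0).
\end{equation}
If $0\in\cP(h)$, then $g(h)=d(0)+(\lambda+Td(0))/p$.
\end{lemma}
\begin{IEEEproof}
The renewal calculation is given in Appendix~\ref{app-renewal}.
\end{IEEEproof}

\emph{Remark:} The case $0\in\cP(h)$ can occur at $h^{(0)}=0$. The sums
in the formula \cite[(17)]{sinha} are then empty, and the value of
$g(h)$ must be taken from Lemma~\ref{renewal}.

\begin{theorem}\label{termination}
Under (\textbf{A1}) and (\textbf{A2}), $g^*$ is the only fixed point of
$g$, and the algorithm returns $g^*$ and $\cP_\lambda$ after finitely
many iterations.
\end{theorem}
\begin{IEEEproof}
If $h<g^*$, then $g(h)\ge g^*>h$. Let $h>g^*$. Then
$0\in D(g^*)\subseteq D(h)$, and every term on the left below is
positive, so
\begin{multline*}
\sum_{x\in D(h)}r(x)\big[p(\lambda+h)-\Delta_q(x)\big]\\
>\sum_{x\in D(g^*)}r(x)\big[p(\lambda+g^*)-\Delta_q(x)\big]
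=\lambda+d(0).
\end{multline*}
The equality is (\ref{identity}) at $g^*$. Comparison with
(\ref{identity}) at $h$ gives $g(h)<h$.

Thus $g^*$ is the only fixed point, and the iterates
$h^{(1)},h^{(2)},\dots$ decrease strictly, within $[g^*,h^{(1)}]$, as
long as they differ from $g^*$. On this interval, (\ref{identity})
determines $g(h)$ from $D(h)$, which is a subset of the finite set
$D(h^{(1)})$. Hence $g$ takes finitely many values there, and the
iterates reach $g^*$.
\end{IEEEproof}

\section{Conclusion}
For positive hop costs with non-decreasing increments, the optimality of
the OSLA rule on a random lattice path (Theorem~\ref{main}) follows from
inserting the two bounds $H\le TH\le K$ into the Bellman equation. The
upper bound holds because a relay can always be placed. The lower bound
holds because the starting point affects only the first hop. Unbounded
growth of the increments enters only in showing that the boundaries are
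finite (Corollary~\ref{boundary}) and in the analysis of the fixed point
iteration (Section~\ref{algorithm}).

\appendices
\section{Verification of the Assumptions in Section~\ref{model}}
\label{app-cost}
Condition (C4) of \cite{sinha} requires $d$ to be positive and twice
continuously differentiable, with all second partial derivatives
positive on the real quadrant. Nonnegative second partial derivatives
already make $\partial_1d$ and $\partial_2d$ non-decreasing in both
coordinates. Then (\textbf{A1}) follows from
\[
\Delta_i(x)=\int_0^1\partial_i d(x+te_i)\,dt .
\]
Condition (C3) requires that, as a function of the hop length $s$, the
difference $d(s+\delta)-d(s)$ increases to infinity for each $\delta>0$.
The choice $\delta=1$ gives (\textbf{A2}).

For the power cost with $\eta\ge2$, the derivative
$\partial_id(x)=\gamma\eta x_i\|x\|^{\eta-2}$ is non-decreasing on the
quadrant and tends to infinity along the $i$-th axis. The same integral
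gives both assumptions.

\section{Proof of Lemma~\ref{renewal}}\label{app-renewal}
If $0<q<1$, then (\ref{growth}) and (\textbf{A2}) show that
$\Delta_q(m,n)\to\infty$ as $m+n\to\infty$. If $q\in\{0,1\}$, then $r$
is positive only on the axis that the path follows, and
$\Delta_q\to\infty$ along that axis. In both cases $D(h)$ is finite.

If $0\in\cP(h)$, then $\cP(h)=\Z^2$, because $\Delta_q$ is
non-decreasing. A relay is placed at every opportunity, and the cost is
the one computed for (\ref{finite}).

Suppose that $0\notin\cP(h)$. There are at most $L$ hops, and almost
surely each has its displacement in the finite set $D(h)+\{e_1,e_2\}$.
Hence $g(h)<\infty$.

Since $\Delta_q$ is non-decreasing, a path from the origin to a point
outside $\cP(h)$ does not meet $\cP(h)$. So the first hop includes a
step out of $x$ with probability $r(x)$ if $x\in D(h)$, and with
probability zero otherwise. Such a step raises the hop cost by
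$\Delta_q(x)$ on average, and ends the path with probability $p$. The
first hop therefore has expected cost $d(0)+\sum r(x)\Delta_q(x)$, and
it ends at the source with probability $p\sum r(x)$, where the sums are
over $D(h)$. Otherwise it ends at a relay, and the process starts
afresh. Thus
\[
g(h)=d(0)+\sum r(x)\Delta_q(x)
+\Big(1-p\sum r(x)\Big)\big(\lambda+g(h)\big),
\]
which rearranges to (\ref{identity}).\hfill$\blacksquare$

\end{document}
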